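# A Direct Convergence Proof for Distributed Multi-Agent Actor-Critic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the convergence theorem of Heredia and Mou (2019) for a network of actor-critic agents with private rewards. A short proof is given, in which the critic is handled by one scalar recursion and the actor by one ascent inequality. It uses no limiting differential equation and no stochastic approximation theorem. Examples are also provided to show where the published statement has to be corrected.

## 1. INTRODUCTION

In distributed multi-agent reinforcement learning, agents maximize the average of their private rewards while communicating only with neighbors. Actor-critic algorithms for this problem were developed in Zhang et al. (2018), and a primal-dual method for evaluating a fixed policy in Wai et al. (2018). Heredia and Mou (2019), cited below as HM, combine the two. Their theorem states that the critics converge linearly with consensus, and that the actors approach the stationary policies when the approximation bias is small. Its proof, the only one we know, imports four results:

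- the theorem of Wai et al. (2018), proved through a coupled system of delayed inequalities;
- two-timescale stochastic approximation from Borkar (2008);
- the projected ODE method of Kushner and Clark (1978);
- the perturbation argument in Bhatnagar et al. (2009).

In this paper we dispense with all four. The agents share their feature matrices, so the network average of the critics and their disagreement obey separate recursions, and one scalar estimate controls both. For the actor, the nonexpansiveness of the projection gives a one-step inequality, which we sum. The only probabilistic tool is martingale convergence. Read word for word, the statement in HM is false. We prove both of its parts with the corrections listed in Remark 1.

Several ingredients are borrowed. For the critic, the small-gain argument in weighted norms follows Nedić et al. (2017), and the treatment of delays follows Gürbüzbalaban et al. (2017). A closed recursion for the average appears for TD learning in Doan et al. (2019). The scaled saddle-point matrix is from Du et al. (2017), and the argument for its stability is classical (Benzi et al., 2005). For the actor, the Moreau envelope is used as in Davis and Drusvyatskiy (2019). The closest work is Alacaoglu and Lyu (2023), which covers Markov data with Lipschitz gradients and no persistent bias. Our last step, which first confines the objective values and then the iterates, is a discrete form of arguments in Benaïm (1999), Tadić and Doucet (2017) and Bolte et al. (2024).

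*Notation.* We write $col\{\cdot\}$ for stacking and $\|y\|_P^2=y^\top Py$. For vectors $y_1,\dots,y_m$ held by the agents, $\bar y$ is their average and $\tilde y=col\{y_i-\bar y\}$. For quantities $M_1,\dots,M_T$ indexed by samples, $\hat M$ is their average.

## 2. PROBLEM FORMULATION

Consider $m$ agents that observe the state $x$ of a plant and the joint input $u=col\{u_i\}$. States and inputs may be continuous. Given $x$, the agents draw the inputs they execute independently, from densities $\pi_{\theta_i}(x,u_i)$. Let $\pi_\theta$ be the joint policy, with $\theta=col\{\theta_i\}\in\Theta=\prod_i\Theta_i$. Its score is $\psi=col\{\psi_i\}$, where $\psi_i=\nabla_{\theta_i}\log\pi_{\theta_i}(x,u_i)$.

Only agent $i$ sees the reward $r_i$. Let $Q_\theta$ and $V_\theta$ be the value functions of $\pi_\theta$ for the reward $R=\frac1m\sum_ir_i$ and discount $\gamma\in(0,1)$. For an initial distribution $\mu_0$, the objective and its stationary set are

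$$J(\theta)=(1-\gamma)\,\mathbb E_{x\sim\mu_0}[V_\theta(x)],\qquad S=\{\theta\in\Theta:\nabla J(\theta)^\top(z-\theta)\le0\ \ \forall z\in\Theta\}.$$

In the interior of $\Theta$, membership in $S$ means $\nabla J=0$. HM call points of zero gradient local optima.

The agents communicate over a connected undirected graph with Metropolis weight matrix $W$. This matrix is symmetric and stochastic with a positive diagonal, so $\lambda_W=\|W-\frac1m\mathbf 1\mathbf 1^\top\|<1$. The **problem** is to show that the critics converge to common values and that $\theta(t)$ approaches $S$.

## 3. THE UPDATE

We recall the algorithm of HM, writing out the gradient surrogates that they take from Wai et al. (2018).

### 3.1 Critic Training

The critics are $V_\upsilon=\upsilon^\top\eta(x)$ and $Q_w=w^\top\phi(x,u)$. A fixed policy supplies a batch of transitions $(x_k,u_k,x_k')$ with rewards $r_{i,k}$, for $k=1,\dots,T$. With $\eta_k=\eta(x_k)$ and $\phi_k=\phi(x_k,u_k)$, let

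$$C_k=\eta_k(\eta_k-\gamma\eta(x_k'))^\top,\quad D_k=\eta_k\eta_k^\top,\quad A_k=\phi_k\phi_k^\top,$$

$$f_{i,k}=r_{i,k}\eta_k,\quad b_{i,k}(\upsilon)=(r_{i,k}+\gamma V_\upsilon(x_k'))\phi_k.$$

For $\rho\ge0$, the target parameters minimize the empirical projected Bellman errors:

$$\begin{aligned}\upsilon_\theta&=\arg\min_\upsilon\ \frac1{2m}\sum_i\|\hat C\upsilon-\hat f_i\|^2_{\hat D^{-1}}+\rho\|\upsilon\|^2,\\ w_\theta&=\arg\min_w\ \frac1{2m}\sum_i\|\hat Aw-\hat b_i(\upsilon_\theta)\|^2_{\hat A^{-1}}+\rho\|w\|^2.\end{aligned}\tag{1}$$

At each iteration the agents select a common sample. Let $\tau_k(t)\le t$ be the last time sample $k$ was selected. For matrices $M_k$ and a sequence $y$, write

$$M[y](t)=\frac1T\sum_kM_k\,y(\tau_k(t)).$$

The state-value update, with dual variable $\kappa_i$, is

$$\begin{aligned}a_i(t)&=2\rho I[\upsilon_i](t)+C^\top[\kappa_i](t),\\ h_i(t)&=\textstyle\sum_jW_{ij}h_j(t-1)+a_i(t)-a_i(t-1),\\ \upsilon_i(t+1)&=\textstyle\sum_jW_{ij}\upsilon_j(t)-\alpha(t)h_i(t),\\ \kappa_i(t+1)&=\kappa_i(t)+\iota\alpha(t)\big(C[\upsilon_i](t)-D[\kappa_i](t)-\hat f_i\big),\end{aligned}\tag{2}$$

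where $h_i(0)=a_i(0)=0$ and $\alpha=\alpha_3$. Samples not yet selected are omitted from the sums. HM prescribe the ratio $\iota$, but any $\iota>0$ will do.

The action-value update is (2) with $w_i$ in place of $\upsilon_i$, its own dual variable and ratio, and $\alpha=\alpha_1$. Both $C_k$ and $D_k$ are replaced by $A_k$, and $\hat f_i$ is replaced by $\frac1T\sum_kb_{i,k}(\upsilon_i(\tau_k(t)))$.

### 3.2 Actor Training

With $\Gamma$ the projection onto $\Theta$, the stacked actor updates are

$$\theta(t+1)=\Gamma(\theta(t)+\beta(t)g(t)),\qquad g_i(t)=\big(Q_{w_i(t)}-V_{\upsilon_i(t)}\big)\psi_i,\tag{3}$$

where $g_i(t)$ is evaluated at $\theta(t),x(t),u(t)$. Let $\mu_\theta$ be the stationary law of the sampled states, and let $\mathbb E_\theta$ denote expectation over $x\sim\mu_\theta$ and $u\sim\pi_\theta$. The bias of HM is

$$e_\theta=\mathbb E_\theta\big[\big((Q_\theta-Q_{w_\theta})+(V_\theta-V_{\upsilon_\theta})\big)\psi\big].$$

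We also write $g_\theta(x)=\mathbb E_\theta[Q_{w_\theta}\psi\mid x]$ and $g^*_\theta=\mathbb E_\theta[Q_{w_\theta}\psi]$.

## 4. MAIN RESULT

We use the following parts of the assumptions in HM, with their numbering.

**(A1), (A2)** The policy is positive and continuously differentiable in $\theta$.

**(A3)** $\Gamma$ is the nearest-point map onto the compact set $\Theta$. This set is convex, as it must be for that map to be single-valued.

**(A4)** The rewards are bounded.

**(A5)** The deterministic positive steps $\alpha_1,\alpha_3,\beta$ are square summable but not summable, with $\beta=o(\alpha_1)$ and $\alpha_1=o(\alpha_3)$.

**(A6)** For some $B$, every sample is selected in any $B$ consecutive iterations.

**(A7)** $\hat A$ and $\hat C$ are invertible.

**(A8)** The state chain of each policy is ergodic.

**(A9)** The basis functions are bounded, and those in $\phi$ are linearly independent.

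The actor argument of HM also relies on some conditions that are not in their list.

**(B1)** Given $x$, the score has mean zero and a second moment bounded uniformly in $x$ and $\theta$. The function $J$ is $C^1$ near $\Theta$, and $\nabla J(\theta)=\mathbb E_\theta[(Q_\theta-V_\theta)\psi]$.

HM take the score to be bounded and quote this identity. It is the policy gradient theorem of Sutton et al. (2000) when $\mu_\theta$ is the discounted occupancy law, that is, the stationary law of the plant restarted from $\mu_0$ with probability $1-\gamma$ at each step. Since the score has mean zero, (B1) gives

$$g_\theta^*=\nabla J(\theta)-e_\theta.\tag{4}$$

**(B2)** The states are sampled in one of two ways.

- (i) Given the past, $x(t)$ has law $\mu_{\theta(t)}$.
- (ii) The states form one trajectory with transition kernels $P_{\theta(t)}$. In total variation, $P_\theta^N(x,\cdot)\to\mu_\theta$ uniformly in $x,\theta$. Both $P_\theta(x,\cdot)$, in total variation, and $g_\theta(x)$ are continuous in $\theta$ uniformly in $x$.

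HM compute their conditional expectations as in (i). We include (ii) to cover online sampling. Its mixing condition is automatic for the restarted plant, with rate $\gamma^N$.

**(B3)** The set $J(S)$ contains no interval of positive length.

This replaces the appeal in HM to asymptotically stable equilibria. It is automatic if the stationary points really are local optima, since a function has only countably many local extreme values. It also holds if $S$ is countable, or, by Sard's theorem on each face, if $J$ is smooth and $\Theta$ is a box.

**Theorem 1.**

*(a) Fix a policy and its batch, and assume (A6) and (A7). There are $c,\bar\alpha>0$ such that, if $\alpha_1(t),\alpha_3(t)\le\bar\alpha$ for all large $t$, then for every agent*

$$\|w_i(t)-w_\theta\|+\|\upsilon_i(t)-\upsilon_\theta\|=O\Big(\exp\Big(-c\sum_{s<t}\min\{\alpha_1(s),\alpha_3(s)\}\Big)\Big).\tag{5}$$

*Hence $Q_{w_i}\to Q_{w_\theta}$ and $V_{\upsilon_i}\to V_{\upsilon_\theta}$ with consensus under (A5), and at a linear rate for small constant steps.*

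*(b) Assume (A1)–(A5), (A8), (A9) and (B1)–(B3). Let $\theta\mapsto(w_\theta,\upsilon_\theta)$ be any bounded measurable family of targets. Suppose that, almost surely, $w_i(t)-w_{\theta(t)}\to0$ and $\upsilon_i(t)$ is bounded for every $i$. For each $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon,J,\Theta$, such that almost surely on the event $\sup_t\|e_{\theta(t)}\|<\delta$,*

$$\limsup_{t\to\infty}\operatorname{dist}(\theta(t),S)\le\epsilon.\tag{6}$$

*Without (B3), the upper limit of the $\beta$-weighted fraction of times at which $\operatorname{dist}(\theta(t),S)>\epsilon$ is still at most $\epsilon$.*

**Remark 1.** The premise on $w_i$ in (b) is the premise $Q_{w_i}\to Q_{w_\theta}$ of the published theorem; see also Remark 2. The statement differs from the published wording as follows.

- HM describe the targets as minimizing the error at every $(x,u)$. Such parameters need not exist, and their lemmas concern the minimizers (1).
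- The linear rate needs constant steps, as in their lemmas (Example 1).
- Stationary points on the boundary of $\Theta$ must be counted (Example 2).
- (B1)–(B3) are explicit. Neither the identity in (B1) nor (B3) can be dropped (Examples 3 and 4). For a sampling law that violates the identity, our proof applies unchanged if (4) is taken as the definition of $e_\theta$.

The proof uses two lemmas for the critic and two for the actor.

Let $c,\bar\alpha\le\frac12$, and let $\alpha(t)\le\bar\alpha$ for large $t$. Call a positive sequence $E$ a *gauge* if $1-c\alpha(t)\le E(t+1)/E(t)\le1$ for large $t$. Put

$$|y|_n=\max_{t\le n}\|y(t)\|/E(t).$$

We write $X_n\lesssim Y_n$ if $X_n\le K_0+KY_n$, where neither constant depends on $n$, and $K$ depends only on $c$ and the problem data, not on $\bar\alpha$. Finitely many initial iterations affect only $K_0$. A delay of $B$ steps costs a factor of at most $2^B$, so $|M[y]|_n\lesssim|y|_n$.

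Our scalar estimate is the following. If $c\alpha(t)\le\omega(t)\le\frac12$, then

$$\|y(t+1)\|\le(1-2\omega(t))\|y(t)\|+\omega(t)\|b(t)\|\ \text{ for large }t\quad\Longrightarrow\quad|y|_n\lesssim|b|_{n-1}.\tag{7}$$

This follows by induction: if $\|y(t)\|$ and $\|b(t)\|$ are at most $NE(t)$, then $\|y(t+1)\|\le(1-\omega(t))NE(t)\le NE(t+1)$.

**Lemma 1.** *Let the average $\hat G$ of $G_1,\dots,G_T$ have eigenvalues with positive real parts. If $c$, and then $\bar\alpha$, are small enough, every sequence satisfying*

$$z(t+1)=z(t)-\alpha(t)\big(G[z](t)+b(t)\big)$$

*for large $t$ obeys $|z|_n\lesssim|b|_n$.*

*Proof.* Let $P\succ0$ solve $\hat G^\top P+P\hat G=I$. For small $c$ and $\alpha$,

$$\|(I-\alpha\hat G)z\|_P^2=\|z\|_P^2-\alpha\|z\|^2+\alpha^2\|\hat Gz\|_P^2\le(1-2c\alpha)^2\|z\|_P^2.$$

Write the recursion as $z(t+1)=(I-\alpha(t)\hat G)z(t)+\alpha(t)(d(t)-b(t))$, where

$$d(t)=\frac1T\sum_kG_k\big(z(t)-z(\tau_k(t))\big).$$

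Each difference here is a sum of at most $B$ increments of $z$, so $|d|_n\lesssim\bar\alpha(|z|_n+|b|_n)$. Applying (7) in the norm $\|\cdot\|_P$ with $\omega=c\alpha$ gives $|z|_n\lesssim|b|_n+\bar\alpha|z|_n$. For small $\bar\alpha$, the last term can be moved to the left. ∎

**Lemma 2.** *Assume (A6) and (A7). Run (2) with $\hat f_i$ replaced by $\hat f_i+\zeta_i(t)$, where $\zeta_i=O(E)$ for a gauge $E$. If $c$, and then $\bar\alpha$, are small enough, then $\upsilon_i(t)-\upsilon_\theta=O(E(t))$.*

*Proof.* If $\hat Dy=0$, then $y$ is orthogonal to every $\eta_k$, so $y^\top\hat C=0$ and $y=0$. Thus $\hat D\succ0$. Put

$$\kappa_i^*=\hat D^{-1}(\hat C\upsilon_\theta-\hat f_i),\qquad a_i^*=2\rho\upsilon_\theta+\hat C^\top\kappa_i^*.$$

The optimality condition for (1) is $\bar a^*=0$. Averaging the second line of (2) gives $\bar h=\bar a$ at all times. Now subtract $\upsilon_\theta,\kappa_i^*,a_i^*$ from $\upsilon_i,\kappa_i,a_i$, keeping the same letters. For large $t$, (2) then holds with $\zeta_i$ in place of $\hat f_i$, and still $\bar h=\bar a$.

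*The average.* The vector $z=col\{\bar\upsilon,\bar\kappa/\sqrt\iota\}$ satisfies the recursion of Lemma 1 with

$$G_k=\begin{bmatrix}2\rho I&\sqrt\iota\,C_k^\top\\-\sqrt\iota\,C_k&\iota D_k\end{bmatrix},\qquad b=\begin{bmatrix}0\\ \sqrt\iota\,\bar\zeta\end{bmatrix}.$$

If $col\{y_1,y_2\}$ is a complex unit eigenvector of $\hat G$, its eigenvalue has real part $2\rho\|y_1\|^2+\iota y_2^*\hat Dy_2$. This is positive, because $y_2=0$ would force $\hat Cy_1=0$ and so $y_1=0$. Lemma 1 gives $z=O(E)$.

*The disagreement.* Subtracting the averages leaves the same equations for $\tilde h,\tilde\upsilon,\tilde\kappa$, on which $W$ acts with norm $\lambda_W$. Apply (7) with $\omega=(1-\lambda_W)/2$ to the second and third lines of (2). Apply Lemma 1 with $G_k=\iota D_k$ to the fourth. Since $|\zeta|_n$ is bounded,

$$|\tilde h|_n\lesssim|\tilde\upsilon|_n+|\tilde\kappa|_n,\qquad|\tilde\upsilon|_n\lesssim\bar\alpha|\tilde h|_n,\qquad|\tilde\kappa|_n\lesssim|\tilde\upsilon|_n.$$

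Hence $|\tilde\upsilon|_n\lesssim\bar\alpha|\tilde\upsilon|_n$, and $\tilde\upsilon=O(E)$ for small $\bar\alpha$. ∎

For the actor, let $L=1+\max_\Theta\|\nabla J\|$ and $\Delta=\operatorname{diam}\Theta$, which we may take to be positive. Define

$$H(\theta)=\Delta^{-2}\Big(\max_{z\in\Theta}\nabla J(\theta)^\top(z-\theta)\Big)^2.$$

This scaled square of the Frank–Wolfe gap is continuous and vanishes exactly on $S$.

**Lemma 3.** *For each $\sigma>0$ there are $\lambda>0$, a function $U$ and a continuous vector field $p$ on $\Theta$ such that*

$$|U-J|\le\sigma,\qquad\|p\|\le L,\qquad p^\top\nabla J\ge H-\sigma,$$

*and, for every $\theta\in\Theta$ and every vector $y$,*

$$U(\Gamma(\theta+y))\ge U(\theta)+p(\theta)^\top y-\|y\|^2/(2\lambda).\tag{8}$$

*Proof.* Suppose first that $J$ is smooth, and let

$$U(\theta)=\max_{z\in\Theta}\big\{J(z)-\|z-\theta\|^2/(2\lambda)\big\}.$$

For small $\lambda$ the maximand is strictly concave. The maximizer $z$ is therefore unique and continuous in $\theta$. Put $p=(z-\theta)/\lambda$. Since $\|z-\Gamma(\theta+y)\|\le\|z-\theta-y\|$, using this same $z$ in the maximum defining $U(\Gamma(\theta+y))$ gives (8).

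Optimality of $z$ gives $(\nabla J(z)-p)^\top(z'-z)\le0$ for all $z'\in\Theta$. Maximizing over $z'$ shows $H(z)\le\|p\|^2$, and taking $z'=\theta$ shows $\|p\|^2\le p^\top\nabla J(z)$. Thus $\|p\|\le\max_\Theta\|\nabla J\|$ and $\|z-\theta\|\le\lambda L$. By uniform continuity, the three bounds hold once $\lambda$ is small.

If $J$ is only $C^1$, apply this construction with $\sigma/2$ to a mollification of $J$. The functions $J$, $\nabla J$ and $H$ change by uniformly small amounts, so the bounds hold with $\sigma$. ∎

Write $\beta_{s,n}=\sum_{t=s}^{n-1}\beta(t)$. Call a scalar sequence $y$ *negligible* if, for each $\sigma>0$,

$$\Big|\sum_{t=s}^{n-1}\beta(t)y(t)\Big|\le\sigma(1+\beta_{s,n})\quad\text{for all large }s\text{ and all }n>s.$$

Negligible sequences form a vector space that is closed under uniform limits. It contains $y$ if $y(t)\to0$ or if $\sum\beta(t)y(t)$ converges.

**Lemma 4.** *In the setting of Theorem 1(b), with or without (B3), $\sum\beta(t)^2\|g(t)\|^2<\infty$ almost surely. For each continuous $p$, the sequence $p(\theta(t))^\top(g(t)-g^*_{\theta(t)})$ is almost surely negligible.*

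*Proof.* We use two forms of martingale convergence (Hall and Heyde, 1980, Chapter 2). A series of martingale differences converges almost surely where the sum of its conditional variances is finite. A nonnegative adapted series converges almost surely where the sum of its conditional means is finite. In particular, martingale differences with almost surely bounded conditional variances are negligible.

Let $\mathcal F_t$ be the history just before $u(t)$ is drawn. The critics are almost surely bounded, and hence so is $\mathbb E[\|g(t)\|^2\mid\mathcal F_t]$. This gives the first claim, and with it $\theta(t+1)-\theta(t)\to0$.

The score has mean zero and $w_i(t)-w_{\theta(t)}\to0$, so

$$\mathbb E[g(t)\mid\mathcal F_t]=g_{\theta(t)}(x(t))+o(1).$$

It remains to treat $F(\theta(t),x(t))$, where $F(\theta,x)=p(\theta)^\top(g_\theta(x)-g_\theta^*)$. Under (B2)(i) this is a bounded martingale difference, and we are done.

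Under (B2)(ii), $g_\theta^*$ is continuous, being the uniform limit of $P_\theta^Ng_\theta$. Each $F_j(\theta,\cdot)=P_\theta^jF(\theta,\cdot)$ is therefore bounded and continuous in $\theta$ uniformly in $x$. Replacing $\theta(t)$ by $\theta(t-1)$ and conditioning on $\mathcal F_{t-1}$ gives

$$F_j(\theta(t),x(t))=F_{j+1}(\theta(t-1),x(t-1))+\xi_j(t)+o(1),$$

with bounded martingale differences $\xi_j$. After $N$ such steps, $F(\theta(t),x(t))$ differs from a negligible sequence by at most $\sup|F_N|$. This tends to zero with $N$. ∎

**Proof of Theorem 1:** (a) The exponential in (5) is a gauge $E$ for both $\alpha_1$ and $\alpha_3$. Lemma 2 with $\zeta=0$ gives $\upsilon_i-\upsilon_\theta=O(E)$. Consequently

$$\frac1T\sum_kb_{i,k}(\upsilon_i(\tau_k(t)))=\hat b_i(\upsilon_\theta)+O(E(t)).$$

Lemma 2, with $A_k$ in place of $C_k$ and $D_k$, now gives $w_i-w_\theta=O(E)$.

(b) We may assume that some point of $\Theta$ is at distance at least $\epsilon/2$ from $S$. Let $H_\epsilon>0$ be the minimum of $H$ over such points, and put $\ell=\epsilon^2/(16\Delta L)$.

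Let $S_\delta=\{\theta\in\Theta:H(\theta)\le2L\delta\}$, and let $\operatorname{len}(\delta)$ be the greatest length of an interval in $J(S_\delta)$. The compact sets $J(S_\delta)$ decrease to $J(S)$ as $\delta\downarrow0$. Thus $\operatorname{len}(\delta)\to0$, since otherwise a limit of intervals would violate (B3). Choose $\delta\le1$ with

$$2L\delta\le\epsilon H_\epsilon,\qquad\operatorname{len}(\delta)<\ell(H_\epsilon-2L\delta).\tag{9}$$

Fix a sample path with $\sup_t\|e_{\theta(t)}\|<\delta$ on which Lemma 4 holds for countably many fields: those of Lemma 3 with rational $\sigma$, the field $p(\theta)=\theta$, and the constant coordinate fields.

By (4) and Lemma 3, $p(\theta(t))^\top g(t)$ is at least $H(\theta(t))-\sigma-L\delta$ plus a negligible term. Summing (8) along (3) gives, for large $s$ and all $n>s$,

$$J(\theta(n))-J(\theta(s))\ge\sum_{t=s}^{n-1}\beta(t)\big(H(\theta(t))-L\delta-2\sigma\big)-4\sigma.$$

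As $\sigma$ is arbitrarily small, we obtain the ascent inequality

$$J(\theta(n))-J(\theta(s))\ge\sum_{t=s}^{n-1}\beta(t)\big(H(\theta(t))-2L\delta\big)-o(1).\tag{10}$$

Here and below, $o(1)$ refers to $s\to\infty$ and is uniform in $n>s$. Dividing by $\beta_{s,n}$ and letting $n\to\infty$ bounds the upper weighted average of $H(\theta(t))$ by $2L\delta$. This proves the last assertion of the theorem, using only the first condition in (9).

Next we claim that

$$\limsup_tJ(\theta(t))-\liminf_tJ(\theta(t))\le\operatorname{len}(\delta).\tag{11}$$

Otherwise some interval $[a,b]$ with $a<b$ lies strictly between these limits and misses $J(S_\delta)$. The values $J(\theta(t))$ cross it downward infinitely often, with increments tending to zero. So there are arbitrarily late $s<n$ with $J(\theta(s))\ge b-o(1)$, with $J(\theta(n))<a$, and with $J(\theta(t))\in[a,b]$ for $s\le t<n$. Every term of the sum in (10) is then positive, which is a contradiction.

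Finally, $\Gamma$ is nonexpansive and $\|g^*_{\theta(t)}\|\le L$. Hence Lemma 4 gives

$$\begin{aligned}\|\theta(n)-\theta(s)\|^2&\le\sum_{t=s}^{n-1}\Big(2\beta(t)(\theta(t)-\theta(s))^\top g(t)+\beta(t)^2\|g(t)\|^2\Big)\\&\le3\Delta L\,\beta_{s,n}+o(1).\end{aligned}\tag{12}$$

Suppose that $\operatorname{dist}(\theta(s),S)>\epsilon$ for arbitrarily large $s$. Let $n$ be the first index with $\beta_{s,n}\ge\ell$, so that $\beta_{s,n}=\ell+o(1)$. For large $s$, (12) keeps the iterates from $s$ to $n$ within $\epsilon/2$ of $\theta(s)$, where $H\ge H_\epsilon$. By (10), $J$ then rises by at least $\ell(H_\epsilon-2L\delta)-o(1)$. This contradicts (9) and (11), and proves (6). ∎

**Remark 2.** HM leave open how the batch changes with the policy. Suppose that the matrices and vectors of each sample are Lipschitz functions of $\theta$, evaluated at $\theta(t)$ when the sample is selected. Suppose also that (A5) and (A6) hold, that (A7) holds throughout $\Theta$, and that $g(t)$ is bounded, as in their proof. Then $\theta(t+1)-\theta(t)=o(\alpha(t))$ for both critics, and the premise of (b) follows from three changes to the argument above.

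1. In Lemma 1, $P$ becomes a Lipschitz function of $\theta(t)$. The norm changes by a factor $1+o(\alpha(t))$ per step, which is absorbed by halving $c$.
2. In Lemma 2, use the matrices and the equilibrium belonging to $\theta(t)$. Their motion adds inputs of size at most $\varepsilon(t)(1+X(t))$, where $\varepsilon(t)\downarrow0$ and $X(t)$ is the largest primal or dual error over the last $B+1$ steps. Eventually $\varepsilon\le\bar\alpha$, so $\varepsilon X$ is absorbed with the other terms of order $\bar\alpha$ when the bounds for the average and the disagreement are added.
3. Use the gauge $E(t+1)=\max\{(1-c\alpha(t))E(t),\varepsilon(t+1)\}$, started above $\varepsilon$. It dominates $\varepsilon$, and it tends to zero because $\sum\alpha=\infty$.

This gives first $\upsilon_i(t)-\upsilon_{\theta(t)}\to0$ and then $w_i(t)-w_{\theta(t)}\to0$.

## 5. EXAMPLES

These examples justify Remark 1. They are not used in the proof.

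**Example 1 (no linear rate under (A5)).** Take one agent, one sample, $\eta=1$, zero reward and $\rho=0$. Then $z(t+1)=(I-\alpha_3(t)\hat G)z(t)$ in the notation of Lemma 2. If $\alpha_3(t)$ is a small multiple of $t^{-0.6}$, then $\|z(t)\|\ge\|z(1)\|\exp(-O(t^{0.4}))$. Since $(1-\gamma)\alpha_3(t)\kappa(t)=\upsilon(t)-\upsilon(t+1)$, geometric decay of $\upsilon$ would imply that of $z$. This is impossible when $z(1)\ne0$.

**Example 2 (boundary points).** Take one state, $\Theta=[-1,1]$, an input $u=\pm1$ with mean $J(\theta)\in(-1,1)$, reward $u$ and exact critics. Then $g=J'(\theta)(1-uJ)/(1+uJ)$. If $J'(1)>0$, an actor started at $1$ stays there, whatever optima $J$ has inside $\Theta$.

**Example 3 (the sampling law).** Thomas (2014) and Nota and Thomas (2020) observed that undiscounted state weights need not produce a gradient. They can also prevent convergence. Take two agents with inputs $u_i=\pm1$ of mean $\theta_i\in[-\frac12,\frac12]$, and let

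$$x(t+1)=u_1(t),\qquad R=(4x-3u_1)u_2,\qquad\gamma=\tfrac12.$$

Then $V_\theta=(4x-2\theta_1)\theta_2$ and $Q_\theta=R+(2u_1-\theta_1)\theta_2$. Their derivatives in $\theta_1$ vanish only when $\theta_2=0$.

Use exact critics, so that $e_\theta=0$, and sample as in (B2)(i) from the stationary law of the plant without restarts. The mean update is the rotation field $col\{-\theta_2,\theta_1\}$. Start at radius $0.3$. Until the iterates leave the annulus $0.2<\|\theta\|<0.4$, the change in $\|\theta\|^2$ is a martingale of variance $O(\sum\beta^2)$ plus a term $O(\sum\beta^2)$. For small $\sum\beta^2$, Doob's inequality shows that with positive probability they never leave. On that event the polar angle is $\sum_{s<t}\beta(s)$ plus a convergent sequence. The iterates circle forever, and (6) fails for small $\epsilon$.

**Example 4 (condition (B3)).** This construction is in the spirit of Hurley (1995). Whitney (1935) gives a $C^1$ function on the plane whose gradient vanishes on an arc and whose values at the two ends differ. After composing with a smooth function, we may assume that it takes values in $[0,\frac12]$ and equals $0$ and $\frac12$ near the respective ends. Join the ends by a semicircle above the plane. Near the semicircle, use a smooth nondecreasing function of the angle, equal to $0$ and $\frac12$ near those ends. Cutting off and rescaling gives a $C^1$ function $J$ with values in $[0,\frac12]$ and a loop in the interior of $\Theta=[-\frac12,\frac12]^3$.

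On lap $j$, descend at speed $1/j$ along a polygon within $1/j$ of the arc, and climb the semicircle at speed $\|\nabla J\|+1/j$. Sampling this path at the times $\sum_{s<t}\beta(s)$ gives points with

$$y(t+1)-y(t)=\beta(t)\big(\nabla J(y(t))+o(1)\big).$$

Take one agent and one state. Let $u\in\{\pm1\}^4$ have independent coordinates with means $col\{J(\theta),\theta\}$, let the reward be the first coordinate, and let $\phi=col\{1,u\}$. With the exact targets, $e_\theta=0$. Consider the critic whose last three weights are in error by

$$b(t)=\frac{y(t+1)-y(t)}{\beta(t)}-\nabla J(\theta(t))+y(t)-\theta(t).$$

Its mean update is $\nabla J(\theta(t))+b(t)$, so

$$\mathbb E\big[\|\theta(t+1)-y(t+1)\|^2\mid\mathcal F_t\big]\le(1-\beta(t))^2\|\theta(t)-y(t)\|^2+O(\beta(t)^2).$$

Supermartingale convergence gives $\theta(t)-y(t)\to0$, and hence $b(t)\to0$. This critic is constructed rather than generated by (2), but it satisfies the premise of Theorem 1(b). Nevertheless, the actor accumulates at nonstationary points of the semicircle.

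## 6. CONCLUSION

We have proved both parts of the theorem of Heredia and Mou, in corrected form, directly from the updates. The critic bound covers constant and diminishing steps together and allows any ratio of dual to primal step. The actor bound needs neither a Lipschitz gradient nor a bounded score, and its bias threshold does not depend on the basis functions.
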